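# Advanced Composition and Interactivity in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many users are needed to simulate a fully interactive locally private protocol by one in which every user speaks once. Joseph, Mao, Neel, and Roth showed that if each user's single-round privacy parameters sum to $k\varepsilon$, then an $O(k)$ blowup in sample complexity suffices.

We show that the sum can be replaced by the sum of squares. If each user's squared parameters sum to $\kappa\varepsilon^2$, then a blowup of $\tilde O(\kappa)$ suffices, however large $k$, the number of rounds, and the data domain may be. We always have $\kappa\le 2k$, and $k/\kappa$ is unbounded. The reduction also accepts approximately private protocols and outputs purely private ones. Protocols analyzed by advanced composition, or by composing Gaussian mechanisms, therefore gain at most polylogarithmic factors from returning to their users.

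We then prove that a blowup of $\Omega(\kappa)$ is necessary for every sequence of single-round parameters. As a special case, this sharpens the known $\tilde\Omega(k)$ separation to the optimal $\Omega(k)$.

## 1 Introduction

In the local model of differential privacy, users randomize their own data before releasing anything. A *fully interactive* protocol may question the same user many times. A *sequentially interactive* protocol [DJW13] chooses its questions adaptively but asks each user only one. The second kind is easier to deploy, since users need not stay online, and most lower bound techniques apply to it. It is therefore useful to know the cost of converting the first kind into the second.

Joseph, Mao, Neel, and Roth [JMNR19] bounded this cost using *compositionality*. An $\varepsilon$-private protocol is $k$-compositional if the parameters $\varepsilon_t$ of the randomizers run by any one user sum to at most $k\varepsilon$. For $\varepsilon\le1$, their main theorem simulates such a protocol on $n$ users by a sequentially interactive $3\varepsilon$-private protocol on $O(kn)$ users in expectation. They also gave a problem that requires a blowup of $\Omega(k/\log^3k)$.

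This theorem corresponds to basic composition. Iterative algorithms usually rely on advanced composition [DRV10], under which a user can answer $r$ questions with parameter roughly $\varepsilon/\sqrt r$ each. The resulting protocols are approximately private, so the theorem does not cover them. Even when such a protocol is purely private, $k$ grows like $\sqrt r$. The known separations do not show that this growth is necessary, because they use $\varepsilon_t=\Theta(\varepsilon)$ in every round.

### 1.1 Our Results

Users hold i.i.d. samples from an unknown distribution $\mathcal D$. Call a protocol *$\kappa$-square-compositional* if $\sum_t\varepsilon_t^2\le\kappa\varepsilon^2$ for each user. In this overview, take $\varepsilon\le1$, $\varepsilon_t\le2\varepsilon$, and $n\ge1/\varepsilon^2$.

1. **Upper Bounds.** Every $\kappa$-square-compositional $(\varepsilon,\delta)$-private protocol on $n$ users can be simulated by a sequentially interactive $(\varepsilon,0)$-private protocol on
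$$O\!\left(\kappa n\log^5\frac{\kappa n}{\beta}\right)$$
users, with total variation error $\beta+2n\delta$ (Theorem 3.7). Each user sends one bit. For $r$ questions of parameter $\varepsilon/\sqrt r$, the blowup falls from $\sqrt r$ to $\log^5(n/\beta)$.

2. **Lower Bounds.** For every sequence $\varepsilon_1,\dots,\varepsilon_r\le\varepsilon$ and all large $n$, some $\varepsilon$-private protocol with these single-round parameters solves a problem that requires $\Omega(\kappa n)$ users under sequential interaction (Theorem 4.5). Thus $\kappa$ determines the worst-case blowup for each sequence, up to the logarithmic factor above. Taking $\varepsilon_j=\varepsilon$ shows that the $O(k)$ bound of [JMNR19], as a function of $k$, is optimal up to a constant.

3. **Consequences.** Protocols that compose Gaussian or other concentrated-private randomizers can be made pure and sequential with polylogarithmic blowup. Also, the sequential sample complexity of every problem scales as $1/\varepsilon^2$, up to logarithmic factors (Section 5).

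The reduction of [JMNR19] remains preferable when $k/\kappa$ is smaller than our logarithmic factor. It also reproduces the transcript distribution exactly. Ours does not, and Appendix A.2 shows that Theorem 3.7 cannot be made exact.

### 1.2 Related Work

To our knowledge, [JMNR19] gives the best previous general reduction. Joseph, Mao, and Roth [JMR20] separated the two models exponentially, so some parameter besides $n$ is needed for a polynomial bound. They also proved $1/\varepsilon^2$ scaling for problems derived from two-party communication.

Lowy and Razaviyayn [LR23] used a sum-of-squares version of compositionality in lower bounds for convex optimization. Duchi and Rogers [DR19] proved fully interactive lower bounds for particular estimation problems, including under concentrated privacy. Neither paper gives a sequential simulation. The approximate-to-pure transformations of [BNS18, CSUZZ19] concern users who send one message.

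The closest technical precedents come from two-party communication. Braverman and Mao [BM15] simulate $T$ rounds over a channel of bias $\varepsilon$ with $O(\varepsilon^2T)$ noiseless bits, and we borrow their term *energy*. Barak, Braverman, Chen, and Rao [BBCR10] compress protocols by rejection sampling blocks that carry little information, and our Step 3 follows that outline. In those settings, each party keeps its input and can evaluate its own factor of the likelihood. Here the likelihood is a polynomial in $\mathcal D$ that no participant can evaluate, and each participant is available once.

We also use several standard tools:

- stopping users whose realized privacy loss is large, in the spirit of privacy filters [RRUV16, FZ21];
- a hierarchy of time intervals, as in continual counting [DNPR10, CSS11];
- rejection sampling against a fixed input [KLNRS11, BS15];
- random sign sketches [AMS99];
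- Bernoulli factories, in particular the Poisson method for exponentials [KO94, DHKN17].

## 2 Preliminaries

An *$\varepsilon$-randomizer* is a randomized map $R$ on the data domain $\mathcal X$ with $\Pr[R(x)\in U]\le e^\varepsilon\Pr[R(x')\in U]$ for all $x,x',U$. Message spaces are standard Borel, and we fix jointly measurable densities. A *sign* is a $\{\pm1\}$-valued random variable. For $a\le1$, a sign whose mean always lies in $[-a/3,a/3]$ is an $a$-randomizer. We write $\mathcal D[\phi]=\mathbb E_{x\sim\mathcal D}\,\phi(x)$.

In round $t$, a *protocol* reads the transcript and either halts or names a user $i_t$ and an $\varepsilon_t$-randomizer. That user applies the randomizer to her datum with fresh randomness and publishes the result. Public coins are free and count as rounds with $\varepsilon_t=0$. The number of rounds has some finite bound, which appears in none of our results.

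A protocol is *$(\varepsilon,\delta)$-private* if changing one user's datum raises the probability $p$ of any transcript event to at most $e^\varepsilon p+\delta$. We omit $\delta$ when it is zero. The protocol is *sequentially interactive* if no user is named twice.

**Definition 2.1.** A protocol *simulates $\mathcal A$ with error $\beta$* if, for every $\mathcal D$, its output is within total variation distance $\beta$ of the transcript of $\mathcal A$ when all data are i.i.d. from $\mathcal D$.

**Definition 2.2.** A protocol has *energy* at most $V$ if $\sum_t\varepsilon_t^2\le V$ on every transcript. For $\kappa\ge1$, an $(\varepsilon,\delta)$-private protocol is *$\kappa$-square-compositional* if $\sum_{t:i_t=i}\varepsilon_t^2\le\kappa\varepsilon^2$ for every user $i$ on every transcript.

Such a protocol has energy at most $\kappa n\varepsilon^2$. The likelihood ratio of one message is the quotient of the likelihood ratios of two transcript prefixes. Hence in an $\varepsilon$-private protocol we may take $\varepsilon_t\le2\varepsilon$, which gives $\kappa\le2k$. The next example shows that there is no bound in the other direction. We use it again in Section 4.

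**Example 2.3 (Stopped walk).** Let $\varepsilon_1,\dots,\varepsilon_r\le\varepsilon\le1$ satisfy $\sum_j\varepsilon_j^2\ge\varepsilon^2$. A user holds $b\in\{-1,0,1\}$, and a public counter $S$ starts at $0$. In round $j$, if $|S|<\varepsilon/8$, she publishes a sign $y_j$ with mean $b\varepsilon_j/(8(1+bS))$, and $y_j\varepsilon_j/8$ is added to $S$. Otherwise she publishes a uniform sign.

Round $j$ is an $\varepsilon_j$-randomizer. The density of the transcript relative to uniform signs telescopes to $1+bS$. Since $|S|\le\varepsilon/4$, the protocol is $\varepsilon$-private. With $\varepsilon_j=\varepsilon/\sqrt r$ we get $\kappa=1$ and $k=\Omega(\sqrt r)$.

The final counter has mean $b\sigma^2$, where $\sigma^2$ is its second moment when $b=0$. Suppose that for $b=0$ the walk reaches $|S|\ge\varepsilon/8$ with probability $p$. Then $\sigma^2\ge p\varepsilon^2/64$. Summing the variances of the steps also gives $\sigma^2\ge(1-p)\varepsilon^2/64$. So $\sigma^2\ge\varepsilon^2/128$.

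We need three elementary facts. The first is the maximal Azuma–Hoeffding inequality, and the other two are proved in Appendix A.1.

**Fact 2.4.** Let $X_j$ be martingale differences, each confined to a predictable interval of length $2s_j$, with $\sum_js_j^2\le w$ always. Then $\Pr[\max_j|X_1+\dots+X_j|\ge a]\le2e^{-a^2/(2w)}$.

**Fact 2.5.** Suppose a process runs a sequence of loops, and the past determines numbers $p_j,a_j,\pi_j$ for loop $j$. The loop is entered with probability $p_j$. Each iteration costs at most $a_j$ and is the last with conditional probability at least $\pi_j$. If always $\sum_jp_ja_j/\pi_j\le\mu$ and $a_j/\pi_j\le m$, then the total cost exceeds $2\mu+2mt$ with probability at most $e^{-t}$.

**Fact 2.6.** Let $p$ be a probability density relative to $Q$, and let $\tilde p\ge0$ have finite positive integral. The law with density proportional to $\tilde p$ is within total variation distance $\mathbb E_Q|p-\tilde p|$ of the law with density $p$.

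## 3 From Full to Sequential Interactivity at Quadratic Cost

Fix $\bar\varepsilon\ge1$ and an $(\bar\varepsilon,\delta)$-private protocol $\mathcal A$ on $n$ users. Assume that all $\varepsilon_t\le2\bar\varepsilon$ and that the energy is at most $V$, where $V\ge1$. Fix a target privacy level $\eta\in(0,1]$ and an error $\beta\in(0,1/2]$, and put $L=\ln\frac{n+V}{\eta\beta}$.

Choose any $x_0\in\mathcal X$. Consider one user, and number her queries $1,2,\dots$, with randomizers $R_j$ and parameters $\varepsilon_j$. Let $q_j$ be the law of $R_j(x_0)$. Her likelihood after answers $y_1,\dots,y_j$ is
$$f_j(x)=\prod_{l\le j}\frac{dR_l(x)}{dq_l}(y_l).$$
Given the past, her $j$-th answer has density $\mathcal D[f_j]/\mathcal D[f_{j-1}]$ relative to $q_j$. This is the Bayesian resampling view of [JMNR19].

We would like one fresh user to serve many weak queries at once. The obstacle is the denominator, which is unknown, differs between users, and changes after each answer. The simulation has three steps.

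1. **Freezing.** At a small cost in total variation, we make every likelihood bounded and slowly varying on all time scales.
2. **Removing the denominator.** We replace its reciprocal by a random coefficient, corrected along a hierarchy of intervals. Each correction needs only to be small and unbiased. What remains is a sequence of queries to fresh users, with energy $\tilde O(V)$.
3. **Merging.** We guess the answers to a whole block of these queries, and use $O(1)$ users to accept or reject the guess.

Both the hierarchy and the blocks use *greedy grouping with capacity $\tau$*. Items with nonnegative weights arrive in order. An item joins the current group if the total weight stays at most $\tau$, and otherwise opens a new group. A group is *light* if its weight is at most $\tau$, and *heavy* otherwise. A heavy group is a single item. Two consecutive groups together weigh more than $\tau$, so items of total weight $w$ form at most $1+2w/\tau$ groups.

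For a large absolute constant $C$, set
$$F=e^{4\bar\varepsilon},\qquad d=\left\lceil\log_2\frac{16F^4V}{\beta^2}\right\rceil,\qquad\lambda=C\sqrt{\bar\varepsilon+L},$$
$$\theta=\frac1{4d},\qquad h_0=\frac{\theta}{18F^2},\qquad\tau_\ell=2^{-\ell}\left(\frac{h_0}{F(\lambda+1)}\right)^2.$$

### 3.1 Step 1: Freezing Atypical Users

Give query $j$ weight $\varepsilon_j^2$. Group each user's queries greedily with capacity $\tau_0$. These level-$0$ groups are her *epochs*. Inside a light epoch, for $\ell<d$, split every level-$\ell$ group greedily with capacity $\tau_{\ell+1}$ into its *children*, which have level $\ell+1$.

A group has at most three children, because four would weigh more than $2\tau_{\ell+1}=\tau_\ell$. The groups containing a query are known before it is answered. For a level-$\ell$ group $G$ of weight $w(G)$, define
$$h_G=F(\lambda+1)\sqrt{\max\{\tau_\ell,w(G)\}}.$$
Inside a light epoch, $h_G\le h_0$.

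For $x\in\mathcal X$, let $\nu(x)$ be the first $j$, if any, at which one of the following holds:

- (i) $|\ln f_j(x)|>2\bar\varepsilon$;
- (ii) for some $\ell$, query $j$ lies in a light level-$\ell$ group that starts with query $a+1$, and $|\ln f_j(x)-\ln f_a(x)|>\lambda\sqrt{\tau_\ell}$.

In the *frozen experiment*, a user with datum $x$ answers normally through query $\nu(x)$, and answers each later query $j$ from $q_j$. Her likelihood is $g_j(x)=f_{\min\{j,\nu(x)\}}(x)$. In particular, $\mathbb E_{y_j\sim q_j}\,g_j(x)=g_{j-1}(x)$.

Write $g^{(i)}$ for the final likelihood of user $i$. Relative to the run in which everyone holds $x_0$, the frozen transcript has density
$$\prod_{i=1}^n\mathcal D[g^{(i)}].\tag{1}$$

**Lemma 3.1.** *The frozen transcript is within total variation distance $2n\delta+\beta/4$ of the transcript of $\mathcal A$. For every $x$, every transcript, and every query $j$ in a group $G$ that starts with query $a+1$,*
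$$1/F\le g_j(x)\le F,\qquad|g_j(x)-g_{j-1}(x)|\le F\varepsilon_j,\qquad|g_j(x)-g_a(x)|\le h_G.$$

*Proof.* One answer changes $\ln f_j(x)$ by at most $\varepsilon_j\le2\bar\varepsilon$, so (i) gives the first bound. The exponential function is $F$-Lipschitz below $\ln F$. This gives the second bound, and also the third for heavy groups. In a light group, the threshold in (ii) is overshot by at most one step, of size at most $\sqrt{\tau_\ell}$. This gives the third bound for light groups.

Now fix a dataset. The two experiments can be coupled until some user $i$ meets (i) or (ii) at her own datum $x_i$. We bound the probability of this under $\mathcal A$.

Let $P$ be the transcript law, and let $P'$ be the law when $x_i$ is replaced by $x_0$. On any prefix, their likelihood ratio is user $i$'s current value $f_j(x_i)$. Let $U^+$ and $U^-$ be the events that this value ever exceeds $e^{2\bar\varepsilon}$ and ever falls below $e^{-2\bar\varepsilon}$. Stopping at the first crossing and using privacy,
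$$P(U^+)\le e^{\bar\varepsilon}P'(U^+)+\delta\le e^{-\bar\varepsilon}P(U^+)+\delta,$$
$$P(U^-)\le e^{-2\bar\varepsilon}P'(U^-)\le e^{-\bar\varepsilon}P(U^-)+e^{-2\bar\varepsilon}\delta.$$
Since $\bar\varepsilon\ge1$, condition (i) has probability at most $2\delta$ for each user.

In a light level-$\ell$ group, the increments of $\ln f_j(x_i)$ lie in $[-\varepsilon_j,\varepsilon_j]$. Their conditional means are KL divergences, which lie between $0$ and $\varepsilon_j(e^{\varepsilon_j}-1)\le2\varepsilon_j^2$. These means total at most $2\tau_\ell\le2\sqrt{\tau_\ell}$. By Fact 2.4, conditioned on the history when it opens, the group triggers (ii) with probability at most $2e^{-(\lambda-2)^2/2}$.

There are at most $3^{d+1}(n+2V/\tau_0)\le\lambda^2e^{O(\bar\varepsilon+L)}$ groups in all. For large $C$, a union bound over them, in order of opening, gives at most $\beta/4$. ∎

### 3.2 Step 2: Replacing Returning Users by Probes

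A *probe* is a triple $(q,u,s)$. Here $q$ is a distribution on messages, and the function $u(x,y)$ satisfies $|u|\le s$ and $\mathbb E_{y\sim q}u(x,y)=0$ for every $x$. The probe's *answer* has density $1+\mathcal D[u(\cdot,y)]$ relative to $q$. Its *size* is $s$ and its *cost* is $s^2$. It is *$B$-bounded* if $1/B\le1+u\le B$ and $s\le B$.

Thus a probe is a randomizer applied to a fresh sample. A *probing algorithm* adaptively issues a bounded number of probes. Its own coins count as probes of size zero.

**Lemma 3.2.** *There is a probing algorithm whose output, for every $\mathcal D$, is within total variation distance $\beta/2$ of the frozen transcript. Its probes are $B$-bounded for $B=4F^2$. On every sequence of answers, their total cost is at most $W=e^{O(\bar\varepsilon)}VL^4$.*

The algorithm uses three subroutines.

**Signs.** If $|\phi|\le s\le1/2$, then the probe with $q$ uniform on $\{\pm1\}$ and $u(x,y)=y\phi(x)$ returns a sign with mean $\mathcal D[\phi]$ at cost $s^2$.

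**Reciprocals.** Let $1/K\le\psi\le K$ with $K\le F$. Consider the randomizer that outputs $1$, $0$, and $\bot$ with respective probabilities
$$\frac1{4K^2},\qquad\frac{\psi(x)}{2K}-\frac1{4K^2},\qquad1-\frac{\psi(x)}{2K}.$$
With $q$ uniform, this is a $B$-bounded probe of size $B$. The subroutine $\mathsf{Recip}(\psi,K)$ repeats it until the answer is not $\bot$. It returns a bit with mean $1/(2K\mathcal D[\psi])$. Each iteration is the last with probability at least $1/(2K^2)$.

**Updates.** Let $G=\{a+1,\dots,b\}$ be a completed group in a light epoch, and let $|c|\le3F$. Put $\Delta=g_b-g_a$ and $A_G=\mathcal D[\Delta]$. The subroutine $\mathsf{Update}(c,G)$ returns $c+\theta(e_1+e_2)$, where:

- $e_1$ is a sign with mean $-c^2A_G/\theta$, obtained from a probe of size $9F^2h_G/\theta$.
- With probability $p=16|c|^3h_G^2/\theta$, we set $e_2=\operatorname{sgn}(c)\,b_1b_2b_3$. Here $b_1,b_2$ are independent signs with mean $A_G/(2h_G)$, and $b_3=\mathsf{Recip}(1+c\Delta,2)$. Otherwise $e_2=0$.

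Since $|\Delta|\le h_G\le h_0$, we have $9F^2h_G/\theta\le1/2$, $p\le1$, and $|c\Delta|\le1/4$. So these operations are valid. The output differs from $c$ by at most $2\theta$, and
$$\mathbb E[\mathsf{Update}(c,G)]=c-c^2A_G+\frac{c^3A_G^2}{1+cA_G}=\frac{c}{1+cA_G}.\tag{2}$$

We run $\mathcal A$ and answer each user's queries with a separate copy of Algorithm 1. There, $g_j$ is regarded as a function of $x$ and of the new answer $y$.

> **Algorithm 1: answering a user's $j$-th query**
>
> 1. If the query is a heavy epoch, use the randomizer that outputs $y$ with subdensity $g_j/(2F)$ relative to $q_j$, and outputs $\bot$ otherwise. Repeat it on fresh samples, and return the first output other than $\bot$.
> 2. Otherwise, assign a *coefficient* to each group that the query opens, from level $0$ to level $d$:
>    - the user's first epoch gets $1$;
>    - a later epoch gets $2F\cdot\mathsf{Recip}(g_{j-1},F)$;
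>    - a first child gets its parent's coefficient;
>    - a later child gets $\mathsf{Update}(c,G)$, where $G$ is its preceding sibling and $c$ is the coefficient of $G$.
> 3. Let $c$ be the coefficient of the query's level-$d$ group. Return the answer to the probe $\big(q_j,\ c(g_j-g_{j-1}),\ 3F^2\varepsilon_j\big)$.

Line 1 is essentially the rejection sampler of [JMNR19]. Relative to the equal mixture of $q_j$ and $\bot$, its randomizer is a $B$-bounded probe of size $B$. Each iteration is the last with probability at least $1/(2F^2)$.

Each coefficient is obtained from an epoch's coefficient by at most two updates per level. Therefore $|c|\le2F+4d\theta\le3F$, as $\mathsf{Update}$ requires. By Lemma 3.1, the probe in line 3 is valid and has size at most $3Fh_0\le1/4$.

*Proof of Lemma 3.2.* We compare Algorithm 1 with an *ideal* version. If the current level-$d$ group starts with query $a+1$, the ideal version replaces line 3 by a draw from the density
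$$\frac{1+c\,\mathcal D[g_j-g_a]}{1+c\,\mathcal D[g_{j-1}-g_a]}.\tag{3}$$

**Claim 3.3.** *The ideal version produces exactly the frozen transcript law.*

*Proof.* Fix a complete transcript. This fixes each user's randomizers, answers, groups, and numbers $A_G$. We show that, given its coefficient $c$ and everything before it, a group $G$ in a light epoch produces its prescribed answers with density $1+cA_G$.

At level $d$, this follows by telescoping (3). For the inductive step, let $G$ have children $G_1,\dots,G_r$ with coefficients $c_1=c,c_2,\dots,c_r$. An update uses only the preceding coefficient, the visible answers, and fresh probes. It ignores the coefficients used inside the preceding child. So the density for $G$ is $\mathbb E\prod_l(1+c_lA_{G_l})$, where the expectation is over the updates. For any constant $A'$, (2) gives
$$\mathbb E\big[(1+c_lA_{G_l})(1+c_{l+1}A')\,\big|\,c_1,\dots,c_l\big]=1+c_l(A_{G_l}+A').$$
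Applying this from right to left collapses the product to $1+c\sum_lA_{G_l}=1+cA_G$.

The coefficient of a light epoch $\{a+1,\dots,b\}$ is drawn afresh with mean $1/\mathcal D[g_a]$. The epoch therefore has density $\mathcal D[g_b]/\mathcal D[g_a]$. Line 1 gives the same formula for a heavy epoch. These ratios telescope to $\mathcal D[g^{(i)}]$ for user $i$. The copies of Algorithm 1 use independent randomness, so the transcript has density (1). ∎

**Claim 3.4.** *The ideal and actual versions are within total variation distance $\beta/4$.*

*Proof.* They differ only in line 3. Put $z=c\,\mathcal D[g_j-g_{j-1}]$ and $z'=c\,\mathcal D[g_{j-1}-g_a]$. The ideal density is $1+z/(1+z')$, and the actual density is $1+z$. We have $|z|\le3F^2\varepsilon_j\le1/4$. If the level-$d$ group is heavy, then $z'=0$. If it is light, then $|z'|\le3Fh_02^{-d/2}\le2^{-d/2}/4$. Bounding KL divergence by $\chi^2$ divergence, this round contributes at most
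$$\mathbb E_{q_j}\frac{(zz')^2}{(1+z')^2(1+z)}\le2F^4\varepsilon_j^2\,2^{-d}.$$
By the chain rule, the KL divergence between the two runs, coefficients included, is at most $2F^4V2^{-d}\le\beta^2/8$. Pinsker's inequality gives the claim. ∎

It remains to bound the cost. Line 3 costs at most $9F^4V$ in total.

If a level-$\ell$ group $G$ is followed by a sibling $G'$, then $\max\{\tau_\ell,w(G)\}\le w(G)+w(G')$. Summing over all calls to $\mathsf{Update}$,
$$\sum_Gh_G^2\le2dF^2(\lambda+1)^2V.$$
So the total cost of the signs $e_1$ is at most $F^{O(1)}\lambda^2d^3V$. The same bound holds for the sum of the probabilities $p$.

Line 1 and the epoch coefficients account for at most $3V/\tau_0\le F^{O(1)}\lambda^2d^2V$ loops. In these loops and in the branch that computes $e_2$, an iteration costs $F^{O(1)}$ and is the last with probability at least $1/(2F^2)$. By Fact 2.5, except with probability $\beta/4$, the total cost is at most
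$$W=F^{O(1)}\big(\lambda^2d^3V+\ln(4/\beta)\big)=e^{O(\bar\varepsilon)}VL^4.$$
We halt with an arbitrary output if the next probe would take the cost above $W$. This adds $\beta/4$ to the error and bounds the number of probes. ∎

### 3.3 Step 3: Merging Weak Probes

We now show that a probing algorithm can be simulated with a number of users nearly proportional to its cost, however many probes it issues.

**Lemma 3.5.** *Let $B\ge4$ and $W\ge1$, and put $\Lambda=\lceil C\ln(W/(\eta\beta))\rceil$. Suppose a probing algorithm uses $B$-bounded probes and always has total cost at most $W$. Then a sequentially interactive $\eta$-private protocol reproduces its output within total variation distance $\beta/4$, for every $\mathcal D$. It uses $O(B^5(W+\Lambda)\Lambda/\eta^2)$ users, each of whom sends one bit.*

*Proof.* Put $\gamma=\eta/3$ and $\omega=\gamma^2/(16\Lambda)$. Every user will publish one sign with mean in $[-\gamma,\gamma]$, which ensures privacy. Group the probes greedily by cost, with capacity $\omega$. There are at most $H=1+2W/\omega$ groups, which we call *blocks*. The first probe of a block determines whether it is light or heavy. We sample the blocks in order.

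**Light blocks.** Let $Q$ be the law of the block when each probe $(q_t,u_t,s_t)$ is answered by $y_t\sim q_t$. The block ends when the algorithm halts or its next probe would exceed the capacity. This is a stopping time, and sampling from $Q$ needs no users. The true law of the block has density $e^S$ relative to $Q$, where
$$S=\sum_t\ln(1+z_t),\qquad z_t=\mathcal D[u_t(\cdot,y_t)].$$

> **Algorithm 2: sampling a light block**
>
> 1. Draw a candidate block from $Q$, and draw $M\sim\mathrm{Poisson}(2)$.
> 2. Generate $\xi_1,\dots,\xi_M$ independently, each as follows.
>    - Draw $J\ge1$ with $\Pr[J=j]=2^{-j}$.
>    - For each probe $t$ in the block, independently draw signs $\zeta^1_t,\dots,\zeta^J_t$, uniformly subject to their product being $1$.
>    - Let $\phi_l(x)=2\sum_t\zeta^l_tu_t(x,y_t)$, and let $\bar\phi_l$ be $\phi_l$ clipped to $[-\gamma,\gamma]$.
>    - For $l=1,\dots,J$, a fresh user with datum $x$ publishes a sign $b_l$ with mean $\bar\phi_l(x)$.
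>    - Set $\xi=\frac{(-1)^{J-1}}{J}\,b_1\cdots b_J$.
> 3. Accept the candidate with probability $\prod_{m\le M}(1+\xi_m)/2$. Otherwise return to line 1.

Given the candidate, let $\tilde S=\mathbb E\xi\in[-1,1]$. By the Poisson generating function, the candidate is accepted with probability $e^{\tilde S-1}\ge e^{-2}$. So the accepted block has density proportional to $e^{\tilde S}$.

**Claim 3.6.** $\mathbb E_Q|S-\tilde S|\le4\cdot2^{-\Lambda}$.

*Proof.* Given $J=j$, the expectation of $\zeta^1_{t_1}\cdots\zeta^j_{t_j}$ is $1$ if $t_1=\dots=t_j$, and $0$ otherwise. Hence $\mathbb E_\zeta\prod_l\mathcal D[\phi_l]=2^j\sum_tz_t^j$. The series for the logarithm gives
$$S=\sum_{j\ge1}\frac{(-1)^{j-1}}{j2^j}\,\mathbb E_\zeta\,\mathbb E_{x_1,\dots,x_j\sim\mathcal D}\prod_{l=1}^j\phi_l(x_l).$$
The same series with $\bar\phi_l$ in place of $\phi_l$ equals $\tilde S$.

Since $\sum_tz_t^2\le\omega\le1/4$, for $j>\Lambda$ the $j$-th term of each series has absolute value at most $2^{-j}$. These terms contribute at most $2\cdot2^{-\Lambda}$.

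For $j\le\Lambda$, fix the points $x_l$ and the signs, which may be drawn in advance for all possible positions $t$. Under $Q$, each $\phi_l(x_l)$ is a sum of martingale differences. Fact 2.4 gives
$$Q\big(|\phi_l(x_l)|\ge a\big)\le2e^{-a^2/(8\omega)}.$$
So some factor is clipped with probability at most $2je^{-2\Lambda}$. Integrating the tail gives $\mathbb E_Q\phi_l(x_l)^{2j}\le2\,j!\,(8\omega)^j\le1$, and Hölder's inequality then gives $\mathbb E_Q\prod_l\phi_l(x_l)^2\le1$.

Clipping preserves the sign of the product and does not increase its magnitude. By Cauchy–Schwarz,
$$\mathbb E_Q\Big|\prod_l\phi_l(x_l)-\prod_l\bar\phi_l(x_l)\Big|\le\sqrt{2j}\,e^{-\Lambda}.$$
The terms with $j\le\Lambda$ therefore contribute at most $\sqrt2\,e^{-\Lambda}$. ∎

Under $Q$, the running product of the factors $(1+z_t)^2/(1+s_t^2)$ is a supermartingale. Hence $\mathbb E_Qe^{2S}\le e^\omega\le2$. Also,
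$$|e^S-e^{\tilde S}|\le\max\{e^S,e^{\tilde S}\}\cdot\min\{1,|S-\tilde S|\}.$$
By Cauchy–Schwarz, Claim 3.6, and Fact 2.6, the block is sampled with error at most $\sqrt{(2+e^2)\cdot4\cdot2^{-\Lambda}}\le7\cdot2^{-\Lambda/2}$.

**Heavy blocks.** Let the block be the probe $(q,u,s)$, and put $p(y)=1+\mathcal D[u(\cdot,y)]\in[1/B,B]$. Draw $y\sim q$. Ask
$$\lceil4B^2\Lambda s^2/\gamma^2\rceil\le5B^2\Lambda s^2/\gamma^2$$
fresh users for signs with mean $\gamma u(x,y)/s$, and let $\bar b$ be their average. Clip $\hat p=1+s\bar b/\gamma$ to $[0,2B]$. Accept $y$ with probability equal to the clipped value divided by $2B$, and otherwise repeat.

The estimate $\hat p$ has mean $p(y)$ and variance at most $1/(4B^2)$. By Fact 2.4, it is clipped with probability at most $2e^{-2\Lambda}$. Clipping moves it by at most $|\hat p-p(y)|$, so by Cauchy–Schwarz its mean moves by at most $e^{-\Lambda}/B$. By Fact 2.6, the block is sampled with error at most $e^{-\Lambda}$. Each trial accepts with probability at least $1/(4B)$.

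**Number of users.** Each of the following three bounds fails with probability at most $e^{-\Lambda}$.

- By Fact 2.5, the heavy blocks use $O\big((B^3\Lambda W+B^5\Lambda^2)/\gamma^2\big)$ users.
- By Fact 2.5, the light blocks take $O(H+\Lambda)$ trials.
- That many light trials use $O(H+\Lambda)$ users. This is a Chernoff bound, since the user counts of the trials are i.i.d. from a fixed law with mean $4$ and an exponential tail.

We halt if the number of users would exceed the stated bound. Coupling block by block, the total error is at most $7H2^{-\Lambda/2}+3e^{-\Lambda}$. This is at most $\beta/4$ for large $C$. ∎

### 3.4 Assembling the Simulation

**Theorem 3.7.** *Let $\bar\varepsilon,V\ge1$. Let $\mathcal A$ be a fully interactive $(\bar\varepsilon,\delta)$-private protocol on $n$ users, with energy at most $V$ and all $\varepsilon_t\le2\bar\varepsilon$. (The last condition is automatic when $\delta=0$.) For every $\eta\in(0,1]$ and $\beta\in(0,1/2]$, there is a protocol $\mathcal A'$ such that:*

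1. *$\mathcal A'$ is sequentially interactive, and each user sends one bit;*
2. *$\mathcal A'$ is $(\eta,0)$-private;*
3. *$\mathcal A'$ simulates $\mathcal A$ with error $\beta+2n\delta$;*
4. *$\mathcal A'$ always uses at most $e^{O(\bar\varepsilon)}\,\dfrac{V}{\eta^2}\,\ln^5\dfrac{n+V}{\eta\beta}$ users.*

*In particular, for $\varepsilon\le1$, every $\kappa$-square-compositional $\varepsilon$-private protocol is simulated with error $\beta$ by a sequentially interactive $\varepsilon$-private protocol on $O\big((\kappa n+\varepsilon^{-2})\ln^5\frac{\kappa n}{\varepsilon\beta}\big)$ users.*

*Proof.* Apply Lemma 3.5 to the algorithm of Lemma 3.2.

**Interactivity and privacy** are part of Lemma 3.5.

**Transcripts.** The errors in Lemmas 3.1, 3.2, and 3.5 add to $(2n\delta+\beta/4)+\beta/2+\beta/4$.

**Sample complexity.** Substitute $B=e^{O(\bar\varepsilon)}$, $W=e^{O(\bar\varepsilon)}VL^4$, and $\Lambda=O(\bar\varepsilon+L)$ into Lemma 3.5.

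For the last statement, take $\bar\varepsilon=1$, $\eta=\varepsilon$, and $V=\max\{1,\kappa n\varepsilon^2\}$. ∎

## 4 A Separation for Every Sequence of Privacy Parameters

We now show that the factor $V/\eta^2$ in Theorem 3.7 is necessary. We use the multi-party pointer jumping problem of [JMNR19], with the arity left as a free parameter. From their lower bound we take the dummy users, the revealed labels that keep levels independent, and the chain rule across the nodes of a level.

Two changes remove their logarithmic losses. The fully interactive protocol sends each pointer through an error-correcting code. The lower bound uses a second-moment argument to show that a sequential protocol must pay for a constant fraction of the bits of each pointer. Notation in this section is independent of Section 3.

### 4.1 The Problem

An instance of $\mathcal{MPJ}(d,s)$ consists of tables $Z_\ell:[s]^{\ell-1}\to[s]$ for $\ell=1,\dots,d$. Its *path* $P\in[s]^d$ is defined by $P_\ell=Z_\ell(P_{<\ell})$. A user holds a dummy symbol with probability $1/2$. For each $\ell$, she holds $(\ell,Z_\ell)$ with probability $1/(2d)$. The goal is to output $P$.

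### 4.2 An Upper Bound for Fully Interactive Protocols

**Lemma 4.1.** *Let $\varepsilon_1,\dots,\varepsilon_r\le\varepsilon\le1$ satisfy $\sum_j\varepsilon_j^2\ge2d\varepsilon^2$. Let $s=\lfloor\exp(n\varepsilon^2/(2^{17}d^2))\rfloor$, and assume $s\ge d$. Then some $\varepsilon$-private protocol on $n$ users solves every instance of $\mathcal{MPJ}(d,s)$ with probability at least $1-s^{-2}$. Each user's $j$-th randomizer in this protocol is an $\varepsilon_j$-randomizer.*

*Proof.* Cut $d$ consecutive stages from the sequence, each with squared parameters summing to between $\varepsilon^2$ and $2\varepsilon^2$. Fix a code $\Gamma:[s]\to\{\pm1\}^n$ with distance at least $n/4$. The greedy construction supplies one, because $s\le e^{n/8}$.

In stage $\ell$, let $v$ be the prefix decoded so far. User $i$ runs Example 2.3 with $b=\Gamma_i(Z_\ell(v))$ if she holds level $\ell$, and with $b=0$ otherwise. Let $S_i$ be her final counter. The protocol appends to $v$ a symbol $w$ that maximizes $\sum_i\Gamma_i(w)S_i$.

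Any datum has $b\ne0$ in at most one stage. Its likelihood relative to uniform signs therefore lies in $[1-\varepsilon/4,1+\varepsilon/4]$, which proves privacy.

For correctness, consider the run that is given the true prefix in each stage. It agrees with the actual run up to the first decoding error. In stage $\ell$ of this run, the $S_i$ are independent and bounded by $\varepsilon/4$. Their means are $\Gamma_i(P_\ell)\sigma^2/(2d)$, with $\sigma^2\ge\varepsilon^2/128$.

Apply Hoeffding's inequality on the coordinates where two codewords differ. A given wrong symbol ties or beats $P_\ell$ with probability at most $\exp(-n\varepsilon^2/(2^{15}d^2))\le s^{-4}$. A union bound over stages and symbols finishes the proof. ∎

### 4.3 A Lower Bound for Sequentially Interactive Protocols

**Lemma 4.2.** *Let $d\ge2$, $s\ge d^{100}$, and $\bar\eta=e^\eta-1$. Let $m$ be a positive integer with $m\le d^2\ln s/(8\bar\eta^2)$. A sequentially interactive $\eta$-private protocol on at most $dm$ users solves a uniformly random instance of $\mathcal{MPJ}(d,s)$ with probability less than $1/4$.*

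*Proof.* Fix the public coins and pad the protocol to $dm$ users. Divide the users into $d$ consecutive *phases* of length $m$. With each message, reveal a *label*: the user's level if she has one, and the current phase number if she is a dummy. The label is independent of the instance and the past. Let $\Pi_t$ consist of the first $t$ labels and messages.

Given the past and the label $\ell$, the law of a message depends on the instance only through $Z_\ell$. The likelihood of $\Pi_t$ therefore factors over the levels. Hence $Z_1,\dots,Z_d$ are independent given $\Pi_t$.

Changing $Z_\ell$ changes the density of such a message by a factor of at most $e^\eta$. In phase $\ell$, a user labeled $\ell$ is a dummy with probability $d/(d+1)$. Her density relative to a dummy's is then $(d+a)/(d+1)$, where $a\le e^\eta$ and $a$ varies by a factor of at most $e^\eta$. Two values of $a$ thus differ by at most $\bar\eta$. So in phase $\ell$ the factor is at most $1+\bar\eta/d$.

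Put $\alpha=s^{-1/2}$, and let $\mu_t(v)$ be the probability, given $\Pi_t$, that $P$ starts with $v$. For $\ell\ge1$, call $v\in[s]^\ell$ *exposed* if $\mu_t(v)>\alpha$ for some $t\le\ell m$. The root is never exposed. Let $E_\ell$ be the event that $P_{\le\ell}$ is exposed, so that $E_0$ is empty.

Fix $\ell\ge1$. For $v\in[s]^{\ell-1}$, let $T_v$ be the smaller of $(\ell-1)m$ and the first time at which $\mu_t(v)>\alpha$. We first show that little is learned about the next pointer by this time.

**Claim 4.3.** $\displaystyle\sum_v\Pr[P_{<\ell}=v]\;I\big(Z_\ell(v);\Pi_{T_v}\,\big|\,P_{<\ell}=v\big)\le\alpha dm\bar\eta^2.$

*Proof.* Order the nodes of $[s]^{\ell-1}$, and let $Z_\ell(<v)$ be the entries that precede $v$. The event $P_{<\ell}=v$ depends only on earlier levels, so the entries of $Z_\ell$ are independent given this event. Conditioning also on $Z_\ell(<v)$ therefore cannot decrease the information in the claim.

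Let $Y_t$ be the $t$-th message, and define
$$i_t(v,\pi)=I\big(Z_\ell(v);Y_t\,\big|\,Z_\ell(<v),\ \Pi_{t-1}=\pi,\ \text{label }t\text{ is }\ell\big).$$
By the chain rule, $\sum_vi_t(v,\pi)$ is the conditional information in $Y_t$ about all of $Z_\ell$. The density of $Y_t$ given $Z_\ell$, relative to its marginal, is within $\bar\eta$ of $1$. So this sum is at most $\bar\eta^2$.

Now expand the information in the claim over time. Since the levels are independent given $\Pi_{t-1}$, labels other than $\ell$ contribute nothing. For the same reason, conditioning on $P_{<\ell}=v$ does not change $i_t$. The left side of the claim is therefore at most
$$\sum_{t\le dm}\mathbb E\sum_v\mathbf 1\{t\le T_v\}\,\mu_{t-1}(v)\,i_t(v,\Pi_{t-1}).$$
If $t\le T_v$, then $\mu_{t-1}(v)\le\alpha$. The claim follows. ∎

Next we show that phase $\ell$ is too short to make up the difference.

**Claim 4.4.** $\Pr[E_\ell\setminus E_{\ell-1}]\le s^{-1/4}+s^{-1/16}(d^3\ln s)^{1/4}$.

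*Proof.* Each $\mu_t(v)$ is a nonnegative martingale. By Doob's inequality, the expected number of exposed nodes in $[s]^\ell$ is at most $1/\alpha$. So there are more than $s^{3/4}$ of them with probability at most $s^{-1/4}$.

Let $\mathcal L$ be the set of these nodes if there are at most $s^{3/4}$, and the empty set otherwise. It is a function of $\Pi_{\ell m}$. It remains to bound the probability of $U=\{P_{\le\ell}\in\mathcal L\}\setminus E_{\ell-1}$.

Define a second law $\Pr'$ on $(P_{<\ell},Z_\ell,\Pi_{\ell m})$. It agrees with the true law through phase $\ell-1$. It then draws phase $\ell$ from its conditional law given only $P_{<\ell}$ and $\Pi_{(\ell-1)m}$.

The density of $\Pr$ relative to $\Pr'$ is a product of $m$ factors, each with conditional mean $1$ under $\Pr'$. By independence of the levels, a factor equals $1$ unless its label is $\ell$. In that case it is within $\bar\eta/d$ of $1$. So the density has second moment at most $(1+\bar\eta^2/d^2)^m\le s^{1/8}$. By Cauchy–Schwarz,
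$$\Pr[U]\le\big(s^{1/8}\,{\Pr}'[U]\big)^{1/2}.$$

Write $v=P_{<\ell}$. The pair $(v,\Pi_{T_v})$ determines whether $E_{\ell-1}$ occurs. If it does not, then $T_v=(\ell-1)m$. So under $\Pr'$, the event $U$ says that $Z_\ell(v)$ lies in a list of at most $s^{3/4}$ symbols, generated from $(v,\Pi_{T_v})$ and independent randomness. If $Z_\ell(v)$ were independent of this pair, the probability would be at most $s^{-1/4}$. Claim 4.3, with the inequalities of Pinsker and Jensen, gives
$${\Pr}'[U]\le s^{-1/4}+\sqrt{\alpha dm\bar\eta^2/2}\le s^{-1/4}\sqrt{d^3\ln s}.$$
Substituting this into the previous display proves the claim. ∎

An output that is not exposed is correct with conditional probability at most $\alpha$. Summing Claim 4.4 over $\ell$ and using $d\le s^{0.01}$, the success probability is at most
$$\alpha+\Pr[E_d]\le s^{-1/2}+s^{-0.24}+s^{-0.045}(\ln s)^{1/4}.$$
This is less than $1/4$ for $s\ge2^{100}$. ∎

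**Theorem 4.5.** *There is an absolute constant $C$ for which the following holds. Let $\varepsilon_1,\dots,\varepsilon_r\le\varepsilon\le1$, let $\kappa=\sum_j\varepsilon_j^2/\varepsilon^2\ge4$, and let $n\ge C\kappa^2\ln\kappa/\varepsilon^2$. Then there is a problem such that:*

1. *an $\varepsilon$-private protocol on $n$ users, in which each user's $j$-th randomizer is an $\varepsilon_j$-randomizer, solves it with probability at least $0.99$;*
2. *for every $\eta\in(0,3]$, a sequentially interactive $\eta$-private protocol that solves it with probability at least $1/4$ needs $\Omega(\kappa n\varepsilon^2/\eta^2)$ users.*

*Proof.* Take $d=\lfloor\kappa/2\rfloor$, and take $s$ as in Lemma 4.1. For large $C$ we have $\ln s\ge\max\{100\ln d,1000\}$, so Lemma 4.1 gives part 1.

Since $\bar\eta\le7\eta\le21$, the integer $m=\lfloor d^2\ln s/(8\bar\eta^2)\rfloor$ is positive. By Lemma 4.2, the number of users must exceed
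$$dm=\Omega(d^3\ln s/\eta^2)=\Omega(\kappa n\varepsilon^2/\eta^2).\qquad∎$$

Taking $r=k$, $\varepsilon_j=\varepsilon$, and $\eta=3\varepsilon$ gives a $k$-compositional protocol whose simulation needs $\Omega(kn)$ users. This matches the reduction of [JMNR19] up to a constant factor.

## 5 Concentrated Privacy and the Dependence on $\varepsilon$

A randomizer is *$\rho$-zCDP* [BS16] if the Rényi divergence of order $\alpha$ between any two of its output laws is at most $\alpha\rho$, for all $\alpha>1$. The Gaussian mechanism is the main example. The usual calibration for $(\varepsilon,\delta)$-privacy gives each user a total zCDP budget below $\varepsilon^2/\ln(1/\delta)$. The next result covers all such protocols with $\delta\le\beta/n$.

**Corollary 5.1.** *Let $\varepsilon\le1$ and $\beta\le1/2$. Suppose a fully interactive protocol on $n$ users runs $\rho_t$-zCDP randomizers, and each user's parameters $\rho_t$ always sum to at most $\varepsilon^2/\ln(n/\beta)$. Then it is simulated with error $\beta$ by a sequentially interactive $(\varepsilon,0)$-private protocol on $O\big((n+\varepsilon^{-2})\ln^5\frac n{\varepsilon\beta}\big)$ users.*

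The proof truncates each randomizer and applies Theorem 3.7. It appears in Appendix A.3.

Theorem 3.7 is also informative when $\mathcal A$ is already sequential, because the target privacy level is free.

**Corollary 5.2.** *For $\varepsilon,\eta\in(0,1]$, every sequentially interactive $\varepsilon$-private protocol on $n\ge\varepsilon^{-2}$ users is simulated with error $\beta\le1/2$ by a sequentially interactive $\eta$-private protocol on $O\big(\frac{n\varepsilon^2}{\eta^2}\ln^5\frac n{\eta\beta}\big)$ users.*

*Proof.* The protocol has energy at most $n\varepsilon^2$. ∎

Applied in both directions, this extends the $1/\varepsilon^2$ scaling of [JMR20] from two-party problems to all problems, up to logarithmic factors.

## A Appendix

### A.1 Proofs of Facts 2.5 and 2.6

A geometric variable $G\ge1$ with success probability $\pi$ satisfies
$$\mathbb Ee^{\pi G/2}=\frac{\pi}{e^{-\pi/2}-1+\pi}\le2.$$
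Put $y_j=a_j/(\pi_jm)\le1$. By Jensen's inequality, the cost $X_j$ of loop $j$ satisfies
$$\mathbb E[e^{X_j/(2m)}\mid\text{past}]\le1+p_j(2^{y_j}-1)\le e^{p_jy_j}.$$
So the total cost $X$ has $\mathbb Ee^{X/(2m)}\le e^{\mu/m}$. Markov's inequality gives Fact 2.5.

For Fact 2.6, normalizing $\tilde p$ moves it in $L^1(Q)$ by $|1-\mathbb E_Q\tilde p|\le\mathbb E_Q|p-\tilde p|$. Now use the triangle inequality, recalling that total variation distance is half the $L^1$ distance. ∎

### A.2 Exact Simulation Has Linear Cost

**Proposition A.1.** *Fix $\varepsilon_1,\dots,\varepsilon_T\le1$ and any assignment of these $T$ rounds to users. Some protocol with this schedule has the following property. Every sequentially interactive $\eta$-private protocol that simulates it with error zero uses at least $\sum_t\varepsilon_t/(3\eta)$ users in expectation, for some $\mathcal D$. This holds even if the simulator is only required to halt almost surely.*

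*Proof.* Let $\mathcal X=\{-1,0,1\}^T$. In round $t$, the assigned user publishes a sign with mean $\varepsilon_tx(t)/3$. Fix $y\in\{\pm1\}^T$. When $\mathcal D$ is the point mass at $0$, the output $y$ has probability $2^{-T}$. When $\mathcal D$ is the point mass at $-y$, it has probability $2^{-T}\prod_t(1-\varepsilon_t/3)$.

A run of the simulator that uses $N$ users is at least $e^{-\eta N}$ times as likely under the second distribution as under the first. Writing $\mathbb E_0$ for expectation under the first,
$$e^{-\sum_t\varepsilon_t/3}\ge\mathbb E_0[e^{-\eta N}\mid\text{output }y]\ge e^{-\eta\,\mathbb E_0[N\mid\text{output }y]}.$$
Take logarithms and average over $y$. ∎

For example, let each of $n$ users speak once with parameter $n^{-1/2}$, and take $\eta=1$. Exact simulation needs $\Omega(\sqrt n)$ users, while Theorem 3.7 achieves error $1/n$ with $O(\log^5n)$ users. The proposition does not rule out exact simulation in the special case $\delta=0$, $\eta=\varepsilon$.

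### A.3 Proof of Corollary 5.1

Put $\ell=\ln(n/\beta)\ge\ln2$. Consider one $\rho$-zCDP randomizer $R$ of the protocol, so that $\rho\ell\le1$. Let $q$ be the law of $R(x_0)$, and let $r=dR(x)/dq$.

The Rényi bounds give $\mathbb E_qr^\alpha\le e^{\alpha(\alpha-1)\rho}$ for $\alpha\ge1$ and for $\alpha\le0$. By Markov's inequality,
$$q(|\ln r|>\rho+t)\le2e^{-t^2/(4\rho)}.$$
Since $|r-1|\le|\ln r|\max\{1,r\}$ and $\rho=O(1)$, Cauchy–Schwarz gives $\mathbb E_q(r-1)^4=O(\rho^2)$.

Let $a=\rho+C\sqrt{\rho\ell}\le C+2$. Let $\bar r$ be $r$ clipped to $[e^{-a},e^a]$, and let $R'(x)$ have density $\bar r/\mathbb E_q\bar r$. This density lies in $[e^{-2a},e^{2a}]$, so $R'$ is a $4a$-randomizer. By Cauchy–Schwarz,
$$(1-\mathbb E_q\bar r)^2\le\mathbb E_q(r-\bar r)^2=O(\rho)\,e^{-C^2\ell/8}.$$
Bounding KL divergence by $\chi^2$ divergence,
$$D_{KL}(R(x)\,\|\,R'(x))\le4e^{6a}\,\mathbb E_q(r-\bar r)^2=O(\rho)\,e^{6C-C^2\ell/8}.$$

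Replace every randomizer in this way. Since $\sum_t\rho_t\le2n$, the chain rule and Pinsker's inequality apply as follows: for a large absolute constant $C$, the transcript law moves by at most $e^{-12}\beta/(100n)$ in total variation, on every dataset.

For two neighboring datasets, the privacy loss $X$ of the original protocol satisfies $\mathbb Ee^{\ell X}\le e^{\ell+1}$. This follows by applying the Rényi bound of order $\ell+1$ round by round. Hence $\Pr[X>12]\le e^{1-11\ell}\le\beta/(100n)$, and the original protocol is $(12,\beta/(100n))$-private.

The modified protocol is therefore $(12,3\beta/(100n))$-private. Its single-round parameters are $O(1)$, and its energy is $O(\ell\sum_t\rho_t)=O(n\varepsilon^2)$. Apply Theorem 3.7 with $\bar\varepsilon=O(1)$, $\eta=\varepsilon$, and error parameter $\beta/2$. The total error is less than $\beta$. ∎

## References

[AMS99] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

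[BBCR10] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC 2010.

[BM15] M. Braverman, J. Mao. Simulating noisy channel interaction. ITCS 2015. arXiv:1409.4290.

[BNS18] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS 2018.

[BS15] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC 2015.

[BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

[CSUZZ19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[DHKN17] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC 2017.

[DJW13] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.

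[DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[DR19] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT 2019. arXiv:1902.00582.

[DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.

[FZ21] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

[JMNR19] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS 2019. arXiv:1904.03564.

[JMR20] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA 2020. arXiv:1907.00813.

[KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[KO94] M. Keane, G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.

[LR23] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. ICLR 2023. arXiv:2106.09779.

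[RRUV16] R. Rogers, A. Roth, J. Ullman, S. Vadhan. Privacy odometers and filters: pay-as-you-go composition. NeurIPS 2016.
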